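\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ph}{\widehat{\mathsf{P}}}
\newcommand{\Eh}{\widehat{\mathsf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\infl}[3]{\nu_{#1|#2;#3}}
\newcommand{\einfl}[3]{\widehat{\nu}_{#1|#2;#3}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{A short proof that Ising models can be learned greedily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler proved that a greedy algorithm recovers the graph of any bounded-degree Ising model on $p$ nodes from $O(\log p)$ samples in time $O(p^2\log p)$, at any temperature. His analysis and its successors prove three facts by three unrelated methods: some undiscovered neighbor always has large influence, the algorithm stops quickly, and influences can be estimated from the samples.

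We derive each of these facts in a few lines from one identity: to compute a covariance, it is enough to center one of the two variables correctly. The proof uses no information theory and no optimization theory, and the only outside result it quotes is Hoeffding's inequality. It gives Bresler's theorem for the original algorithm and constants. It also lowers the sample size and makes the run-time bound hold on every input.
\end{abstract}

\section{Introduction}

An Ising model is a distribution on binary variables that interact along the edges of a graph. In the structure learning problem we are given independent samples and must find the edges. Pairwise correlations can be misleading here. The effects of different paths can cancel so that two neighbors are independent, while at low temperature distant nodes can be strongly correlated.

Bresler~\cite{Bresler} showed that a greedy procedure succeeds nevertheless. To find the neighbors of a node $u$, it repeatedly selects the node with the most influence on $u$, conditional on the nodes selected so far. When no influential node is left, it discards the selections that have become redundant. In this paper we give a short and self-contained proof of his theorem.

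\subsection{Complexity of graphical model learning}

For graphs on $p$ nodes of maximum degree $d$, exhaustive search over neighborhoods takes time $p^{O(d)}$~\cite{BMS}, whereas trees can be learned in nearly quadratic time~\cite{ChowLiu}. There are two main routes to nearly quadratic time on general graphs.

The first is the greedy route of~\cite{Bresler}, which has three parts. The lower bound on influence uses a mixture decomposition, the Erd\H{o}s--Littlewood--Offord lemma, and a case analysis of $\tanh$. The bound on the number of steps uses Pinsker's inequality and the chain rule for mutual information. The accuracy of the estimates is proved by expanding ratios of empirical probabilities and bounding the denominators from below. Hamilton, Koehler, and Moitra~\cite{HKM} replaced the first part by a guessing game, analyzed by symmetrizing over two independent samples, and so extended the theorem to general Markov random fields. They follow~\cite{Bresler} for the other two parts, as does Goel~\cite{Goel} in her work on restricted Boltzmann machines.

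The second route fits the conditional distribution of each spin. The Sparsitron of Klivans and Meka~\cite{KM} is analyzed through the regret bound for Hedge, martingale concentration, a validation sample, and a lemma that turns prediction error into parameter error. Wu, Sanghavi, and Dimakis~\cite{WSD} combine a generalization bound for logistic regression with the convergence theory of mirror descent. The earlier interaction screening estimator~\cite{VMLC}, originally with a slower run-time guarantee, is analyzed by restricted strong convexity. These algorithms need a number of samples only singly exponential in $d$, which is the right type of dependence~\cite{SW} and is better than what is known for the greedy algorithm. Their analyses do not apply to the greedy algorithm.

\subsection{Results}

We prove the following statement. The precise version is Theorem~\ref{t:main}, and the main theorem of~\cite{Bresler} follows as Corollary~\ref{c:bresler}.

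\begin{theorem}[Informal]
Bresler's algorithm recovers the graph of an Ising model on $p$ nodes with high probability from $n=C_1+C_2\log p$ samples, and always runs in time at most $C_3p^2n$. The constants depend only on the maximum degree $d$ and the bounds on the parameters. The constant $C_1$ is doubly exponential in $d$, while $C_2$ and $C_3$ are singly exponential.
\end{theorem}

In~\cite{Bresler} the coefficient of $\log p$ is itself doubly exponential. Our main point, however, is the proof. The influence of node $i$ on node $u$ given a set $S$ is $\frac12\E|\Cov(X_u,X_i\mid X_S)|$. If $a$ and $b$ are functions of $X_S$, then
\[
\Cov(X_u,X_i\mid X_S)=\E\big[(X_u-a)(X_i-b)\mid X_S\big]
\]
as soon as \emph{one} of $a,b$ is the correct conditional mean. The other is ours to choose, and each part of the analysis comes from one choice. In the table, $Z_u$ is the local field at $u$ and $\Eh$ is expectation under the empirical distribution.

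\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Claim & Distribution & $a$ & $b$\\
\hline
Few nodes are selected & empirical & $0$ & $\Eh[X_i\mid X_S]$\\
Some neighbor is influential & true & $\tanh\E[Z_u\mid X_S]$ & $\E[X_i\mid X_S]$\\
The estimates are accurate & both & $\E[X_u\mid X_S]$ & $\Eh[X_i\mid X_S]$\\
\hline
\end{tabular}
\end{center}

With the first choice, the greedy steps produce orthogonal variables that all correlate with $X_u$, so there are few steps. With the second, a weighted sum of covariances becomes the mean of a pointwise nonnegative quantity, so nothing cancels. The third choice is valid for both distributions at once, so the true and empirical influences are computed from the same bounded functions and no ratio has to be estimated.

Sections~\ref{s:prelim} and~\ref{s:influence} set up the model and the identity. Section~\ref{s:alg} states the algorithm and the theorem. Section~\ref{s:correct} proves the first claim in the table and deduces the theorem, and Sections~\ref{s:prop} and~\ref{s:emp} prove the other two claims.

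\subsection{Other related work}

Several ingredients have precedents. The idea of weighting the influences by the couplings, which leads to $\Cov(\tanh Z_u,Z_u\mid X_S)$, is Bresler's. The guessing game of~\cite{HKM} in effect bounds this covariance by a variance, and Section~\ref{s:prop} can be read as a direct form of their argument for binary spins. Monotonicity of the link function is used in a similar way in~\cite{KM}, and conditioning on all spins but one is a standard device~\cite{BD,KM}. Goel~\cite{Goel} runs the greedy algorithm on signed conditional covariances.

Our bound on the number of steps is a form of the variance decrement argument from correlation rounding~\cite{BRS}. Conditional variance also measures the progress of greedy algorithms for Gaussian models~\cite{KKMM}. The centering identity is known in statistics as the double robustness of the conditional covariance; see, for example,~\cite{SP}. Our contribution is the observation that this identity carries the whole analysis, in particular through its use on the empirical distribution in the first row of the table and the mixed centering in the third.

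\section{Preliminaries}\label{s:prelim}

\subsection{Ising model}

Let $G=(V,E)$ be a graph with $p\ge2$ nodes and all degrees at most $d$, where $d\ge1$. Write $\partial u$ for the set of neighbors of $u$. The Ising model is the random vector $X\in\{-1,+1\}^V$ with
\[
\P(X=x)\ \propto\ \exp\Big(\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i\Big).
\]
As in~\cite{Bresler}, we assume throughout that $0<\alpha\le|\theta_{ij}|\le\beta$ on every edge and $|\theta_i|\le h$ at every node, and we put $\delta=\frac12e^{-2(\beta d+h)}$.

The \emph{local field} at $u$ is $Z_u=\theta_u+\sum_{i\in\partial u}\theta_{ui}X_i$, so $|Z_u|\le\beta d+h$. Given the other spins, $X_u$ equals $\pm1$ with probability proportional to $e^{\pm Z_u}$. Hence
\begin{equation}\label{e:mean}
\E[X_u\mid X_{V\setminus\{u\}}]=\tanh Z_u\,.
\end{equation}
Since $\cosh z\le e^{|z|}$, we also have
\begin{equation}\label{e:slope}
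\tanh'(z)=1-\tanh^2z=\cosh^{-2}z\ \ge\ 2\delta\qquad\text{for }|z|\le\beta d+h\,.
\end{equation}

\subsection{Graphical model learning}

The learner receives independent samples $X^{(1)},\dots,X^{(n)}$ and must output every neighborhood exactly, with total failure probability at most $\zeta\in(0,1)$. We write $\Ph$ for the empirical distribution of the samples and $\Eh$ for expectation under it, so that $\Eh g=\frac1n\sum_tg(X^{(t)})$. Conditional expectations given an event of probability zero are set to $0$. Logarithms are natural, and run-time counts arithmetic operations.

\section{Measuring the influence of a variable}\label{s:influence}

For distinct nodes $u,i$ and a set $S\subseteq V\setminus\{u,i\}$, define the \emph{influence}
\[
\infl uiS=\tfrac12\,\E\big|\Cov(X_u,X_i\mid X_S)\big|\,,
\]
and let $\einfl uiS$ be the same quantity computed under $\Ph$. These are exactly the average conditional influences of~\cite{Bresler}. Indeed, with $q=\P(X_i=1\mid X_S)$,
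\[
\tfrac12\Cov(X_u,X_i\mid X_S)=2q(1-q)\big(\P(X_u=1\mid X_i=1,X_S)-\P(X_u=1\mid X_i=-1,X_S)\big),
\]
and the definition there is the mean absolute value of the right side.\footnote{The display defining the empirical version in \cite[Section~3]{Bresler} omits the absolute value. It is present in the proofs \cite[Section~8]{Bresler}.}

By~\eqref{e:mean}, the law of $X_u$ given the other spins depends only on $X_{\partial u}$. Therefore
\begin{equation}\label{e:markov}
\infl uiS=0\qquad\text{whenever }\partial u\subseteq S\,.
\end{equation}
All our estimates on influences come from the next lemma.

\begin{lemma}[One-sided centering]\label{l:center}
Let $X$ have any distribution on $\{-1,+1\}^V$. Let $a,b$ be functions of $X_S$ such that $a=\E[X_u\mid X_S]$ or $b=\E[X_i\mid X_S]$. Then
\[
2\infl uiS=\max_f\ \E\big[(X_u-a)(X_i-b)f\big]\,,
\]
where $f$ ranges over the $\pm1$-valued functions of $X_S$.
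\end{lemma}

\begin{proof}
We have
\[
\E\big[(X_u-a)(X_i-b)\mid X_S\big]=\Cov(X_u,X_i\mid X_S)+\big(\E[X_u\mid X_S]-a\big)\big(\E[X_i\mid X_S]-b\big),
\]
and the last product is zero. Multiply by $f$ and take expectations. The best $f$ is the sign of the conditional covariance.
\end{proof}

Let $\mathcal A(\ell,\eps)$ be the event that $|\einfl uiS-\infl uiS|<\eps$ for all $u,i,S$ with $|S|\le\ell$. The following lemma is proved in Section~\ref{s:emp}.

\begin{lemma}\label{l:emp}
Let $\ell,\eps>0$. If $n\ge8\eps^{-2}\big(2^{\ell+2}+(\ell+2)\log\frac p\zeta\big)$, then $\mathcal A(\ell,\eps)$ has probability at least $1-\zeta$.
\end{lemma}

\section{Algorithm}\label{s:alg}

The algorithm is that of~\cite{Bresler}.

\begin{center}
\fbox{\begin{minipage}{.85\textwidth}
\textsc{LearnNbhd}$(X^{(1)},\dots,X^{(n)},\tau,u)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Start with $S=\varnothing$.
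\item While some $i\notin S\cup\{u\}$ has $\einfl uiS\ge\tau$, add to $S$ a node $i$ that maximizes $\einfl uiS$.
\item For each $i\in S$, remove $i$ if $\einfl ui{S\setminus\{i\}}<\tau$.
\item Return $S$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{t:main}
Let $0<\tau\le\tau_0:=\alpha^2\delta^2/(\beta d)$ and $\ell=1/(4\tau^2)$. If
\begin{equation}\label{e:n}
n\ \ge\ \frac8{\tau^2}\Big(2^{\ell+2}+(\ell+2)\log\frac p\zeta\Big),
\end{equation}
then with probability at least $1-\zeta$, \textsc{LearnNbhd} with threshold $\tau$ returns $\partial u$ for all $u\in V$ simultaneously. On every input, it takes time $O(\ell pn)$ per node.
\end{theorem}

\begin{corollary}[{\cite[Theorem~4.1]{Bresler}}]\label{c:bresler}
Let
\[
\tau^*=\frac{\alpha^2\delta^{4d+1}}{16d\beta},\qquad
\eps^*=\frac{\tau^*}2,\qquad
\ell^*=\frac8{(\tau^*)^2},\qquad
n\ge\frac{144(\ell^*+3)}{(\eps^*)^2\delta^{2\ell^*}}\log\frac p\zeta\,.
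\]
With probability at least $1-\zeta$, \textsc{LearnNbhd} with threshold $\tau^*$ returns $\partial u$ for all $u\in V$. It takes time $O(\ell^*pn)$ per node, which is $O(p\log p)$ for the least such $n$ when the other parameters are fixed.
\end{corollary}

\begin{proof}
Since $\delta\le\frac12$, we may take $\tau=\tau^*\le\tau_0$ in Theorem~\ref{t:main}. Then $\ell\le\ell^*$ and $2^\ell\le\delta^{-2\ell^*}$. As $\log\frac p\zeta>\frac12$, the right side of~\eqref{e:n} is at most $2(\eps^*)^{-2}(\ell+10)2^\ell\log\frac p\zeta$, which is at most $n$.
\end{proof}

\section{Algorithm correctness}\label{s:correct}

\subsection{Orthogonality argument and run-time bound}

The bound on the number of steps makes no reference to the model.

\begin{lemma}\label{l:size}
On every input, Step~2 adds at most $1/(4\tau^2)$ nodes.
\end{lemma}

\begin{proof}
Let $i_1,\dots,i_r$ be the nodes added, and let $S_k=\{i_1,\dots,i_{k-1}\}$. By Lemma~\ref{l:center}, applied to $\Ph$ with $a=0$, there is a $\pm1$-valued function $f_k$ of $X_{S_k}$ such that
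\[
D_k=\big(X_{i_k}-\Eh[X_{i_k}\mid X_{S_k}]\big)f_k
\qquad\text{satisfies}\qquad
\Eh[X_uD_k]=2\einfl u{i_k}{S_k}\ge2\tau\,.
\]
Under $\Ph$ and given $X_{S_k}$, the variable $D_k$ has mean zero and variance at most one, while $D_1,\dots,D_{k-1}$ are constant. So the $D_k$ are orthogonal and $\Eh D_k^2\le1$. By Cauchy--Schwarz,
\[
2\tau r\ \le\ \Eh\Big[X_u\sum_kD_k\Big]\ \le\ \Big(\sum_k\Eh D_k^2\Big)^{1/2}\ \le\ \sqrt r\,.\qedhere
\]
\end{proof}

To implement the algorithm, keep the samples grouped by the value of $X_S$. It takes time $O(n)$ to refine the groups by one more spin, and time $O(n)$ to compute one influence from the sums of $X_u$, $X_i$, and $X_uX_i$ over each group. So each round of Step~2 costs $O(pn)$. Each test in Step~3 also costs $O(pn)$, even if the groups are rebuilt from scratch. By Lemma~\ref{l:size} there are at most $2\ell+1$ rounds and tests, and $\ell\ge1$ because $\tau_0\le\alpha e^{-4\alpha}/4<\frac12$. This proves the run-time claim of Theorem~\ref{t:main}.

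\subsection{Key structural result and algorithm correctness}

The next statement, proved in Section~\ref{s:prop}, is \cite[Proposition~5.3]{Bresler} with the larger constant $\tau_0$ in place of $\tau^*$.

\begin{proposition}\label{p:struct}
If $S\subseteq V\setminus\{u\}$ does not contain $\partial u$, then $\infl uiS\ge2\tau_0$ for some $i\in\partial u\setminus S$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:emp}, the event $\mathcal A(\ell,\tau)$ has probability at least $1-\zeta$. On this event, \eqref{e:markov} and Proposition~\ref{p:struct} give the following for every $u$ and every $T\subseteq V\setminus\{u\}$ with $|T|\le\ell$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] if $\partial u\subseteq T$, then $\einfl uiT<\tau$ for all $i\notin T\cup\{u\}$;
\item[(ii)] otherwise, $\einfl uiT>\tau$ for some $i\in\partial u\setminus T$.
\end{enumerate}
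By Lemma~\ref{l:size}, every set that the algorithm conditions on has size at most $\ell$. So by (ii), Step~2 ends with $S\supseteq\partial u$.

Now suppose that $S\supseteq\partial u$ when Step~3 tests $i$, and let $T=S\setminus\{i\}$. If $i\notin\partial u$, then $i$ is removed by (i). If $i\in\partial u$, then $\partial u\setminus T=\{i\}$, so $i$ is kept by (ii). Thus the inclusion $S\supseteq\partial u$ persists, and the output is $\partial u$.
\end{proof}

\section{Proof of Proposition~\ref{p:struct}}\label{s:prop}

Let $U=\partial u\setminus S$ and $\mu=\E[Z_u\mid X_S]$. Then $|\mu|\le\beta d+h$ and
\[
Z_u-\mu=\sum_{i\in U}\theta_{ui}\big(X_i-\E[X_i\mid X_S]\big).
\]
For each $i\in U$, apply Lemma~\ref{l:center} with $a=\tanh\mu$, $b=\E[X_i\mid X_S]$, and the constant function $f=\sign\theta_{ui}$. Summing with weights $|\theta_{ui}|$ gives
\begin{align*}
2\sum_{i\in U}|\theta_{ui}|\,\infl uiS
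&\ \ge\ \E\big[(X_u-\tanh\mu)(Z_u-\mu)\big]\\
&\ =\ \E\big[(\tanh Z_u-\tanh\mu)(Z_u-\mu)\big]
\ \ge\ 2\delta\,\E\big[(Z_u-\mu)^2\big].
\end{align*}
The equality follows from~\eqref{e:mean}, since $Z_u$ and $\mu$ are functions of $X_{V\setminus\{u\}}$. The last inequality holds pointwise, by~\eqref{e:slope} and the mean value theorem.

Pick any $j\in U$. Since $j\notin S$, the variable $Z_u-\mu$ equals $\theta_{uj}X_j$ plus a function of the other spins. Using~\eqref{e:mean} and~\eqref{e:slope} at the node $j$,
\[
\E\big[(Z_u-\mu)^2\big]\ \ge\ \E\Var\big(Z_u-\mu\mid X_{V\setminus\{j\}}\big)
\ =\ \theta_{uj}^2\,\E\big[1-\tanh^2Z_j\big]\ \ge\ 2\delta\alpha^2.
\]
Hence $\sum_{i\in U}|\theta_{ui}|\,\infl uiS\ge2\alpha^2\delta^2$. The weights sum to at most $\beta d$, so some $i\in U$ has $\infl uiS\ge2\alpha^2\delta^2/(\beta d)=2\tau_0$.\qed

\section{Proof of Lemma~\ref{l:emp}}\label{s:emp}

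Hoeffding's inequality~\cite{Hoeffding} states that for a fixed function $g$ with values in $[-1,1]$ and any $t>0$, the event $\Eh g-\E g\ge t$ has probability at most $e^{-nt^2/2}$.

We begin with a standard union bound. Let $k=\lfloor\ell\rfloor+2$. At most $p^k2^{2^k}$ functions are $\pm1$-valued and depend on at most $k$ spins, and this family is closed under negation. So, except with probability at most $p^k2^{2^k}e^{-n\eps^2/8}\le\zeta$, all of them satisfy
\begin{equation}\label{e:unif}
|\Eh g-\E g|<\eps/2\,.
\end{equation}
Assume that they do. Taking convex combinations extends~\eqref{e:unif} to every $[-1,1]$-valued function of at most $k$ spins, including functions chosen after seeing the samples.

Fix $u,i,S$ with $|S|\le\ell$. For each $\pm1$-valued function $f$ of $X_S$, let
\[
g_f=\tfrac14\big(X_u-\E[X_u\mid X_S]\big)\big(X_i-\Eh[X_i\mid X_S]\big)f\,.
\]
With the samples held fixed, this is a $[-1,1]$-valued function of at most $k$ spins. Its first factor is correctly centered for $\P$, and its second for $\Ph$. So Lemma~\ref{l:center} applies to both distributions:
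\[
\infl uiS=2\max_f\E g_f\qquad\text{and}\qquad\einfl uiS=2\max_f\Eh g_f\,.
\]
By~\eqref{e:unif}, these differ by less than $\eps$.\qed

\section{Discussion}

The Ising model enters the argument only through~\eqref{e:markov} and Proposition~\ref{p:struct}. The three lemmas hold for every distribution on $\{-1,+1\}^V$. The degree is used only in the inequality $\sum_i|\theta_{ui}|\le\beta d$, so Theorem~\ref{t:main} remains true with $\beta d$ replaced by any common upper bound on these sums. The proof also never uses that Step~2 picks a maximizer: any node that reaches the threshold will do.

The doubly exponential dependence on $d$ survives in the additive term $2^{\ell+2}$ of~\eqref{e:n}, which counts the configurations of the spins involved in one influence. We do not know whether the greedy algorithm can match the singly exponential sample complexity of~\cite{KM,VMLC,WSD}.

\end{document}
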